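\documentclass[11pt, a4paper]{article}
\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Weight Decay from Neuron Resetting: Global Ridge Optimality in Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that stochastic resetting implements ridge regularization in a nonlinear model that learns its features. Both layers of a two-layer ReLU network follow gradient flow on an unpenalized smooth convex loss, and each of the $N$ neurons is returned to small random weights by its own Poisson clock of rate $r$. For almost every dataset and every initialization, the long-run state concentrates near the \emph{global} minimizers of the nonconvex ridge objective with penalty $\lambda=r/2$. If a freshly reset network has small squared norm $\eps$, the long-run excess objective is at most $\lambda\eps/2+O(N^{-\beta})$, and the first term is sharp. The bound controls fluctuations as well as the mean. Concentration also holds for renewal laws whose hazard rate approaches $r$ from below, so the penalty is determined by the tail of the reset law. The main step is to show that long-lived neurons, whose weights grow exponentially, do not take over a finite network at late times. The finite-width constants depend on the data and on $\eps$. We show that, when the ridge solution is nonzero, no choice of $\eps$ brings the excess below $(\log N)^{-2}$ for large $N$.
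\end{abstract}

\section{Introduction}

A quadratic penalty on the parameters is called ridge regularization in linear regression~\cite{hoerl} and weight decay in neural networks~\cite{krogh}. Its effect differs in the two settings. In a linear model it shrinks fixed spectral modes. In a two-layer ReLU network it selects features, because it is equivalent to an $\ell_1$ penalty over all possible neurons~\cite{neyshabur,pilanci}. Global minimizers of the penalized objective can need far fewer samples than the associated kernel method~\cite{wei}. The objective is nonconvex, however, and its stationary points in general solve only a subsampled version of the underlying convex program~\cite{wang}.

Guarantees for reaching these minimizers start from an explicit penalty. At infinite width, Chizat and Bach~\cite{chizatbach} proved global optimality under the assumption that the flow converges. Other results add diffusion~\cite{mei}, tune the geometry of the descent~\cite{chizat}, or create and remove neurons according to their usefulness~\cite{rotskoff,decastro}. Finite-width bounds valid for all times are known when the infinite-width loss is assumed to decay fast enough~\cite{glasgow}. The closest dynamics to ours is that of Wei, Lee, Liu and Ma~\cite{wei}. They reinitialize neurons at a rate exponentially small in the dimension, and bound the best value of an explicitly penalized objective along the infinite-width flow, for differentiable activations. Rotskoff et al.~\cite{rotskoff} point out that such reinitialization moves the fixed point.

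In statistical physics, the state created by resetting is itself the object of study~\cite{evans}. Jolakoski~\cite{jolakoski}, building on a Laplace-transform identity of Tibshirani~\cite{tibshirani}, showed that least-squares gradient flow with Poisson resetting has the ridge estimator as its stationary mean. He also showed that no other renewal law reproduces the ridge filter, and that the reset process pays an additional variance. The nonlinear case was left open. It is the case that arises in practice, where individual units are recycled during training~\cite{sokar,dohare}.

We resolve this case for two-layer ReLU networks whose neurons have independent clocks. With no explicit penalty and a fixed reset rate $r$, resetting supplies the penalty $\lambda=r/2$ and also drives the network to the global optimum of the penalized problem. The result holds at finite width, uniformly in time, and for every choice of ReLU subgradients. We are not aware of an earlier identification of the regularizer induced by resetting in a feature-learning model. From~\cite{wei} we take the idea that reinitialized neurons grow along any direction that violates optimality. The identification of the penalty and the control of the finite system at late times require different arguments.

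Section~\ref{sec:main} states the results. Section~\ref{sec:drift} explains where the penalty comes from and treats finite time horizons. Section~\ref{sec:long} proves the long-run theorem, and Section~\ref{sec:cost} proves two limitations. The proofs of the auxiliary statements are in the appendices.

\section{ReLU Networks: Equivalence with Ridge in the Stationary State}
\label{sec:main}

Let $(x_k,y_k)_{k\le n}$ be the data and $X\in\R^{n\times d}$ the design matrix. Biases are included by appending a constant input coordinate. The loss of a prediction vector $f\in\R^n$ is $R(f)=\sum_k\ell(f_k,y_k)$, where $\ell(\cdot,y)$ is nonnegative and convex with $L$-Lipschitz derivative. The square and logistic losses are examples. Put $R_0:=R(0)$.

A neuron $\theta=(w,a)\in\R^d\times\R$ has output $\Phi(\theta):=a\,(Xw)_+$. For a network of $N$ neurons, define
\[
f:=\sum_{i=1}^N\Phi(\theta_i),\qquad \rho:=-\nabla R(f),\qquad m_i:=|\theta_i|^2,\qquad M:=\sum_i m_i .
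\]
We call $\rho$ the residual and $m_i$ the mass of neuron $i$. A vector $\sigma\in[0,1]^n$ is \emph{admissible} at $w$ if $\sigma_k=1$ when $x_k\cdot w>0$ and $\sigma_k=0$ when $x_k\cdot w<0$. Between resets, the network follows unpenalized gradient flow,
\begin{equation}
\dot\theta_i=G(\theta_i,\sigma_i)^\top\rho,\qquad G(\theta,\sigma):=\bigl[\,a\,\diag(\sigma)X,\ (Xw)_+\bigr],
\label{eq:flow}
\end{equation}
with $\sigma_i$ admissible at almost every time. Solutions exist~\cite{filippov} but need not be unique. Our results hold for every solution that does not anticipate future resets.

The neurons have independent renewal clocks. Neuron $i$ is reset at rate $h(A_i)$, where $A_i$ is its age and
\begin{equation}
0\le h\le r,\qquad \lim_{s\to\infty}h(s)=r>0 .
\label{eq:hazard}
\end{equation}
Poisson resetting is the case $h\equiv r$. A reset replaces $\theta_i$ by $\sqrt{\eps/N}\,\xi$, where $0<\eps\le1$ and $\xi$ is a fresh sample from a law $\pi$ on the unit sphere of $\R^{d+1}$. We assume that, for every nonempty open subset $O$ of the unit sphere of $\R^d$ and for each sign,
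\begin{equation}
\pi\bigl(w/|w|\in O,\ 0\le\pm a\le|w|\bigr)>0 .
\label{eq:pi}
\end{equation}
This covers the uniform law, as well as uniform incoming weights with zero outgoing weight.

The ridge objective, which the dynamics never evaluates, is
\begin{equation}
J:=R(f)+\frac\lambda2M,\qquad \lambda:=\frac r2 .
\label{eq:J}
\end{equation}
Let $J^\star$ be its infimum over networks of all widths. The infimum is attained, and all minimizers have the same residual $\rho^\star$ (Appendix~\ref{app:ridge}). Let $f^\star$ be the prediction vector of one of them. Write
\[
g_\rho(w):=\ip{\rho}{(Xw)_+},\qquad p_\rho(\theta):=a\,g_\rho(w),\qquad
Z:=\{u\in\R^{d+1}:|u|=1,\ p_{\rho^\star}(u)=\lambda/2\}.
\]
The set $Z$ is finite and contains the direction of every nonzero neuron of every minimizer. We call the data \emph{regular} if $a\rho^\star_k<0$ whenever $(w,a)\in Z$ and $x_k\cdot w=0$.

\begin{proposition}\label{prop:generic}
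If the pairs $(x_k,y_k)$ are independent and $\Pr(x_k\cdot w=0)=0$ for all $k$ and $w\ne0$, then the data are almost surely regular.
\end{proposition}

In particular, for any fixed labels, Lebesgue-almost all inputs are regular, with or without biases. Let $B(f',f):=R(f')-R(f)-\ip{\nabla R(f)}{f'-f}\ge0$ be the Bregman divergence of the loss. Constants may depend on the data, $\ell$, $h$ and $\pi$, but never on $N$.

\begin{theorem}\label{thm:main}
Suppose the data are regular. There is $\gamma>0$, and for every $\delta>0$ there is $\eps_0>0$, with the following property. For each $\eps\le\eps_0$ there are $C,c,\beta>0$ such that, for all $N$, all initial weights and ages, and all $t>0$,
\begin{equation}
\Pr\bigl(J(t)>J^\star+\delta\bigr)\le C\bigl(e^{\gamma M(0)-ct}+N^{-\beta}\bigr).
\label{eq:main1}
\end{equation}
Under Poisson resetting, moreover,
\begin{equation}
\frac1t\int_0^t\E\bigl[J(s)-J^\star+B(f^\star,f(s))\bigr]\,ds\le\frac{\lambda\eps}2+C\Bigl(\frac{e^{\gamma M(0)}}t+N^{-\beta}\Bigr).
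\label{eq:main2}
\end{equation}
\end{theorem}

On finite horizons no condition on the data is needed.

\begin{theorem}\label{thm:finite}
For any data and any $\delta>0$ there are $\eps_0,C>0$ with the following property. If $\eps\le\eps_0$ and every neuron starts from a reset, then for all $T$,
\[
\Pr\bigl(J(t)\le J^\star+\delta\ \text{ whenever }\ C\log(1/\eps)\le t\le T\bigr)\ge1-Ce^{CT}/N .
\]
\end{theorem}

\subsection{Interpretation}

The term $\lambda\eps/2$ in \eqref{eq:main2} is the ridge penalty of a freshly reset network. It cannot be lowered in general. With square loss, zero labels and zero outgoing weights at reset, the flow does not move and $J-J^\star=\lambda\eps/2$.

Write $\Av[F]:=\limsup_{t\to\infty}t^{-1}\int_0^t\E F(s)\,ds$ for the long-run average. For the square loss $R(f)=\frac12|f-y|^2$, both $J-J^\star$ and $B(f^\star,f)$ are at least $\frac12|f-f^\star|^2$, by \eqref{eq:gap} below. Hence
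\begin{equation}
\Av\bigl[|f-f^\star|^2\bigr]\le\lambda\eps/2+CN^{-\beta}.
\label{eq:square}
\end{equation}
Any stationary version of the process has $\E e^{\gamma M}<\infty$ by Lemma~\ref{lem:mass}, so the bounds apply to it. The left side of \eqref{eq:square} is then $|\E f-f^\star|^2+\mathrm{Tr}\,\mathrm{Cov}(f)$. Thus a single snapshot approximates the ridge solution. Closeness also extends to new inputs. By the compactness used in Appendix~\ref{app:ridge}, networks with $J\to J^\star$ approach the set of optimal network functions uniformly on bounded sets.

\subsection{Gamma/Erlang resetting}

The Gamma law with shape $k\ge1$ and mean $\tau$ has a nondecreasing hazard rate with limit $k/\tau$. It therefore satisfies \eqref{eq:hazard}, and \eqref{eq:main1} holds with
\[
\lambda=\frac{k}{2\tau}.
\]
In the linear model of~\cite{jolakoski}, changing $k$ changes the shape of the regularizer. Here every $k$ gives ridge, and only the strength changes.

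\section{Ridge as the Average Drift of Resetting}
\label{sec:drift}

The matrix $G$ satisfies $G\theta=2\Phi(\theta)$ and $\|G\|\le\|X\||\theta|$. Along any absolutely continuous curve, $\frac d{dt}\Phi(\theta)=G\dot\theta$ almost everywhere, for every admissible $\sigma$. Indeed, $x_k\cdot\dot w=0$ at almost every time at which $x_k\cdot w=0$ (see~\cite{bolte} for the general theory). Between resets, a nonzero neuron therefore obeys
\begin{equation}
\frac d{dt}\log m_i=4p_\rho(\theta_i/|\theta_i|),\qquad \Bigl|\frac d{dt}\log m_i\Bigr|\le2\|X\||\rho| .
\label{eq:growth}
\end{equation}

Write $G_i:=G(\theta_i,\sigma_i)$, and let $q_i:=G_i^\top\rho-\lambda\theta_i$ be the velocity that neuron $i$ would have under weight decay. A reset removes the output $\Phi(\theta_i)$ and the mass $m_i$. Since $r\Phi(\theta_i)=\lambda G_i\theta_i$ and $rm_i=2\lambda|\theta_i|^2$, the drifts of $f$ and $M$, including the jumps, are
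\begin{equation}
\sum_iG_iq_i+O(E)\quad\text{and}\quad2\sum_i\theta_i\cdot q_i+O(E),\qquad E:=\eps+\sum_i\bigl(r-h(A_i)\bigr)m_i .
\label{eq:drift}
\end{equation}
The leading terms are exactly those of weight decay. They change $J$ at the rate
\begin{equation}
-\sum_i\ip{\rho}{G_iq_i}+\lambda\sum_i\theta_i\cdot q_i=-D,\qquad D:=\sum_i|q_i|^2 .
\label{eq:dissipation}
\end{equation}
This explains the value $\lambda=r/2$. It remains to show that the process does not stall at a suboptimal critical point. There are only finitely many levels at which it could do so.

\begin{lemma}\label{lem:crit}
There is a finite set $\Crit\subset[J^\star,\infty)\times\R^n$ containing $(J^\star,\rho^\star)$ such that:
\begin{enumerate}
\item[(a)] For all $M',\eta>0$ there is $D_\eta>0$ such that every network with $M\le M'$ and $D\le D_\eta$ has $(J,\rho)$ within distance $\eta$ of $\Crit$.
\item[(b)] If $(j,\bar\rho)\in\Crit$ and $j>J^\star$, then $\max_{|v|=1}|g_{\bar\rho}(v)|>\lambda$.
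\end{enumerate}
\end{lemma}

The next two lemmas concern \emph{trajectories}, meaning nonzero solutions of \eqref{eq:flow} for one neuron driven by a prescribed measurable residual $\rho(t)$. The \emph{growth factor} of a trajectory on $[s,t]$ is $m(t)/m(s)$.

\begin{lemma}\label{lem:escape}
If $\max_{|v|=1}|g_{\bar\rho}(v)|>\lambda$, there are $\bar\eta,\kappa>0$ and a cone $\cC$ with $\pi(\cC)>0$ such that the following holds. If $|\rho-\bar\rho|\le\bar\eta$ on $[s,t]$, every trajectory starting in $\cC$ has growth factor at least $\frac12e^{(r+\kappa)(t-s)}$.
\end{lemma}

\begin{lemma}\label{lem:trap}
For regular data there are $\eta^\star,\kappa,C>0$ and cones $\cC_u$, $u\in Z$, with $\pi(\cC_u)>0$, such that the following holds whenever $|\rho-\rho^\star|\le\eta^\star$ on $[s,t]$.
\begin{enumerate}
\item[(a)] Outside $\bigcup_u\cC_u$, trajectories satisfy $\frac d{dt}\log m\le r-\kappa$.
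\item[(b)] A trajectory that enters $\cC_u$ stays there.
\item[(c)] The growth factors of any two trajectories starting in $\cC_u$ have ratio at most $C$.
\item[(d)] These growth factors are at least $C^{-1}\exp\bigl(4\int_s^tp_\rho(u)\bigr)$.
\end{enumerate}
\end{lemma}

Fix $\Delta$ so large that a neuron of any age survives a time $\Delta$ with probability at most $1/8$. For integers $1\le k\le l$, the \emph{$(k,l)$-cohort} of a cone $\cC$ consists of the neurons whose last reset up to time $l\Delta$ occurred in $((k-1)\Delta,k\Delta]$ and placed them in $\cC$. For an age threshold $s_1$, put
\[
Y:=\sum_im_i\mathbf 1\{A_i\le s_1\},\qquad Q:=\sum_im_i^2 .
\]
The young mass $Y$ controls the error in \eqref{eq:drift}, and $Q$ controls the variance of the jumps.

\begin{proposition}\label{prop:descent}
Let $0<\delta\le1/2$, $J_1>0$ and $\bar M:=2(J_1+1)/\lambda$. There are $s_1,\eps_0,C,c>0$ with the following property. Suppose $\eps\le\eps_0$, $J(0)\le J_1$ and $Y(0)\le\sqrt\eps$, and let $T\ge T_0:=C\log(1/\eps)$ be a multiple of $\Delta$. Then there is an event $\cE$ with
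\[
\Pr(\cE^c)\le Ce^{CT}\bigl(Q(0)+1/N\bigr)
\]
on which:
\begin{enumerate}
\item[(a)] $J\le J(0)+\delta$ and $M\le\bar M$ on $[0,T]$, $J\le J^\star+\delta$ on $[T_0,T]$, and $Y(T)\le\sqrt\eps$.
\item[(b)] If the data are regular, each $(k,l)$-cohort of each $\cC_u$ with $l\Delta\le T$ has at least $cNe^{-r(l-k)\Delta}$ members.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:descent} gives the proof. Near a suboptimal critical point, some cohort gains mass faster than it loses members, so the network must leave that point within time $O(\log(1/\eps))$. Theorem~\ref{thm:finite} follows at once, because a freshly reset network has bounded $J$, $Y=\eps$ and $Q=\eps^2/N$.

\section{Beyond the Mean: Control of Long-Lived Neurons}
\label{sec:long}

Proposition~\ref{prop:descent} says nothing after times of order $\log N$. The obstacle is that, near the optimum, useful neurons gain mass at a rate close to $r$. Exponential growth stopped at an exponential time produces a power law~\cite{manrubia}, here with tail exponent close to one. A neuron of age about $r^{-1}\log N$ could then carry a fixed share of the output, and resetting it would cause a large jump. We show that this is rare and that the network recovers when it happens.

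\begin{lemma}\label{lem:mass}
Let $I(t)$ be the total mass injected by resets during $(0,t]$. Then $M(t)\le M(0)+4R_0t+I(t)$, and $NI(t)$ is stochastically dominated by a Poisson variable of mean $Nrt$. There are $\gamma,c_0>0$ and $C_0\ge1$, independent of $\eps$, such that
\[
\E e^{\gamma M(t)}\le C_0\bigl(1+e^{\gamma M(0)-c_0t}\bigr).
\]
\end{lemma}

This is proved in Appendix~\ref{app:mass}. Like Proposition~\ref{prop:descent}, it allows arbitrary initial ages. Both can therefore be applied conditionally on the past at any fixed time.

The rest of this section proves Theorem~\ref{thm:main}. It suffices to prove \eqref{eq:main1} with $2\delta$ in place of $\delta$, where $\delta\le1/2$ and $2\sqrt{L\delta}\le\eta^\star$. Define $M_1,M_1',M_2,J_1$ by
\[
e^{\gamma M_1}=4C_0,\quad M_1'=M_1+(4R_0+r)\Delta+1,\quad e^{\gamma M_2}=2C_0(1+e^{\gamma M_1'}),\quad J_1=1+\sup_{M\le M_2}J .
\]
Take $s_1,\eps_0,\bar M$ from Proposition~\ref{prop:descent}, and let $t_1>s_1$ be a multiple of $\Delta$. By \eqref{eq:growth}, there is $K_1\ge1$ that bounds all growth factors within $[0,t_1]$ as long as $M\le M_1+(4R_0+r)t_1+1$. Decrease $\eps_0$ so that $\eps_0\le K_1^{-2}$, and fix $\eps\le\eps_0$. From now on constants may depend on $\eps$. Call a state \emph{near-optimal} if $J\le J^\star+\delta$ and $Y\le\sqrt\eps$.

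\subsection{Growth is strictly slower than resetting}

\begin{lemma}\label{lem:slow}
There are $C,c>0$, independent of $T$, such that the following holds with $K_T:=Ce^{(r-c)T}$. Starting from a near-optimal state, on the event $\cE$, every neuron that is not reset during $(0,T]$ has $m_i(T)\le K_Tm_i(0)$. In addition,
\begin{equation}
\exp\Bigl(4\int_0^Tp_{\rho(t)}(u)\,dt\Bigr)\le K_T\qquad(u\in Z).
\label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
On $\cE$ we have $J\le J^\star+2\delta$. Thus $|\rho-\rho^\star|\le\eta^\star$ by \eqref{eq:gap}, and Lemma~\ref{lem:trap} applies on $[0,T]$. Fix $u\in Z$, and choose a reference neuron in the $(1,T/\Delta)$-cohort of $\cC_u$. Put $\Gamma_k:=e^{-rk\Delta}m_{\rm ref}(k\Delta)$ and $S_l:=\sum_{k=1}^l\Gamma_k^{-1}$.

By Lemma~\ref{lem:trap}(b,c) and Proposition~\ref{prop:descent}(b), the $(k,l)$-cohort has total mass at least $c\eps\,\Gamma_l/\Gamma_k$ at time $l\Delta$. For fixed $l$ these cohorts are disjoint, and their total mass is at most $\bar M$. Hence $\Gamma_l^{-1}\ge c_1S_l$, where $c_1:=c\eps/\bar M$. It follows that $S_l\ge(1+c_1)S_{l-1}$, and so
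\[
\Gamma_l^{-1}\ge c_1(1+c_1)^{l-k}S_k\ge c_1(1+c_1)^{l-k}\,\Gamma_k^{-1}\qquad(k\le l).
\]
(This passage from summability to exponential decay is Datko's argument~\cite{datko}.) The reference neuron therefore has growth factor at most $Ce^{(r-c)(T-k\Delta)}$ on $[k\Delta,T]$. Taking $k=1$ and using Lemma~\ref{lem:trap}(d) gives \eqref{eq:dual}.

Any neuron grows at rate at most $r-\kappa$ until it enters one of the cones. From the next multiple of $\Delta$ onward, its growth is comparable to that of the reference neuron of this cone. The intervening time contributes a bounded factor by \eqref{eq:growth}.
\end{proof}

By \eqref{eq:hazard}, the probability of surviving a time $T$ is at most $P_T=e^{-rT+o(T)}$, uniformly in the age. Under Poisson resetting, $P_T=e^{-rT}$. Fix a multiple $T$ of $\Delta$, and then $\beta\in(0,1/2]$, such that
\[
T\ge t_1+T_0,\qquad C_0e^{-c_0T}\le\tfrac14,\qquad P_TK_T\le\tfrac14,\qquad K_T^\beta\le2 .
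\]
Constants may now depend on $T$. Let $V:=\sum_im_i^{1+\beta}$. On $\cE$, a neuron that is reset during $(0,T]$ ends with mass at most $C/N$. From a near-optimal state we therefore obtain
\begin{equation}
\E[V(T)\mathbf 1_\cE]\le P_TK_T^{1+\beta}V(0)+CN^{-\beta}\le\tfrac12V(0)+CN^{-\beta}.
\label{eq:contract}
\end{equation}
Suppose also that $V(0)\le1$. Then $Q(0)^{3/4}\le V(0)^{3/(2+2\beta)}\le V(0)$. The first part of Lemma~\ref{lem:mass} gives $\E e^{4\gamma M(T)}\le C$, so H\"older's inequality yields
\begin{equation}
\E\bigl[(1+e^{\gamma M(T)})\mathbf 1_{\cE^c}\bigr]\le C_1V(0)+CN^{-\beta}
\label{eq:failure}
\end{equation}
with $C_1\ge1$. Put $V_0:=1/(8C_1)$, and let $\cG$ be the set of near-optimal states with $V\le V_0$.

\subsection{Recovery from an arbitrary state}

\begin{lemma}\label{lem:recover}
There is $p_0>0$ such that, for all large $N$ and all states with $M(0)\le M_1$, the state at time $T$ lies in $\cG\cap\{V\le V_0/2\}$ with probability at least $p_0$.
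\end{lemma}

\begin{proof}
Let $\mu>0$ be small and $N\ge1/\mu$. At most $M_1/\mu$ neurons have initial mass above $\mu$. The event $H$ that all of them are reset during $(0,\Delta]$ has probability at least $2^{-M_1/\mu}$. By Chebyshev's inequality, each of the bounds $I(\Delta)\le r\Delta+1$ and $I(t_1)\le rt_1+1$ fails with probability $O(1/N)$.

The first bound implies $M(\Delta)\le M_1'$. In that case Lemma~\ref{lem:mass} and Markov's inequality give $M(t_1)\le M_2$ with probability at least $1/2$, conditionally on the past at time $\Delta$. For large $N$, the event $H$, both bounds on $I$, and $M(t_1)\le M_2$ therefore hold together with probability at least $2^{-M_1/\mu}/4$.

On this event, at time $t_1$, we have $J\le J_1$ and $Y\le K_1\eps\le\sqrt\eps$. Every mass is at most $K_1\mu$, so $Q\le K_1\mu M_2$. Apply Proposition~\ref{prop:descent} on $[t_1,T]$. For small $\mu$, its event has conditional probability at least $1/2$. On that event the final state is near-optimal and $V(T)\le\bar M(C\mu)^\beta$. This is at most $V_0/2$ if $\mu$ is small enough.
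\end{proof}

\subsection{Concentration at all late times}

We combine contraction and recovery in one Lyapunov function, as in proofs of Harris' theorem~\cite{hairer}. With $\alpha:=\min\{e^{-\gamma\bar M}/4,\ p_0/(8C_0)\}$, set
\[
U:=V/V_0\ \text{ on }\cG,\qquad U:=1+\alpha e^{\gamma M}\ \text{ outside }\cG .
\]
Our choice of $T$ gives $\E e^{\gamma M(T)}\le C_0+e^{\gamma M(0)}/4$. For large $N$ there are three cases.
\begin{itemize}
\item The initial state is in $\cG$. On $\cE$ the final state is near-optimal, so it can lie outside $\cG$ only if $V(T)>V_0$. Either way, $U(T)\le\frac54V(T)/V_0$ on $\cE$. By \eqref{eq:contract} and \eqref{eq:failure}, $\E U(T)\le\frac34U(0)+CN^{-\beta}$.
\item The initial state is outside $\cG$ and $M(0)\le M_1$. By Lemma~\ref{lem:recover}, $\E U(T)\le1-p_0/2+2\alpha C_0\le(1-p_0/4)U(0)$.
\item The initial state is outside $\cG$ and $M(0)>M_1$. Then $\E U(T)\le1+\alpha e^{\gamma M(0)}/2\le(1-\alpha/4)U(0)$.
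\end{itemize}
Iterating gives $\E U(kT)\le C(e^{\gamma M(0)-ck}+N^{-\beta})$.

Call the block $[kT,(k+1)T]$ \emph{good} if it starts in $\cG$ and its event $\cE$ occurs. Since $U\ge1$ outside $\cG$ and $Q\le U$ on $\cG$,
\begin{equation}
\Pr(\text{block $k$ is not good})\le C\bigl(e^{\gamma M(0)-ck}+N^{-\beta}\bigr).
\label{eq:good}
\end{equation}
Enlarging $C$ covers the remaining values of $N$. On a good block $J\le J^\star+2\delta$, which proves \eqref{eq:main1}.

\subsection{The sharp bound for Poisson resetting}

Let $\nu^\star$ be the measure on $Z$ that assigns to each direction the mass of the optimal neurons pointing in it. Identity \eqref{eq:identity} gives
\begin{equation}
J-J^\star+B(f^\star,f)=\Bigl(\frac\lambda2M-\ip\rho f\Bigr)+\int_Z\Bigl(p_\rho(u)-\frac\lambda2\Bigr)\,d\nu^\star(u).
\label{eq:split}
\end{equation}
Under Poisson resetting the mass obeys the exact balance
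\[
\frac d{dt}\E M=\E\bigl[4\ip\rho f-rM\bigr]+r\eps .
\]
Since $r=2\lambda$, the expected integral over $[0,t]$ of the first term in \eqref{eq:split} is at most $\lambda\eps t/2+M(0)/4$.

The second term has nonpositive integral over each good block, by \eqref{eq:dual} and $K_T\le e^{rT}=e^{2\lambda T}$. On the other blocks, and on the final incomplete block, it is at most $C(1+M)$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:mass} and \eqref{eq:good}, its expected integral is at most $C(e^{\gamma M(0)}+tN^{-\beta/2})$. Replacing $\beta$ by $\beta/2$ proves \eqref{eq:main2} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{The Cost of Resetting: Shared Clocks and Finite Width}
\label{sec:cost}

In this section the data are arbitrary, subject to $J^\star<R_0$. This says that the zero network is not optimal.

\subsection{A shared clock}

Independence of the clocks is essential. Suppose that one Poisson clock resets the whole network, as in~\cite{jolakoski}, and start from a reset. The loss is bounded after each reset and decreases along \eqref{eq:flow}. Since $|\rho|^2\le2LR(f)$, the residual is bounded, and \eqref{eq:growth} gives $M\le\eps e^{CA}$, where $A$ is the common age. Thus $\Pr(M(t)>\sqrt\eps)\le\eps^{c}$ for all $N$ and $t$. As $\eps\to0$, the network tends to zero and $J$ tends to $R_0>J^\star$ in probability.

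\subsection{A lower bound at finite width}

Theorem~\ref{thm:main} lets $N\to\infty$ before $\eps\to0$. The next result shows that its constants must deteriorate as $\eps$ decreases.

\begin{proposition}\label{prop:lower}
Under independent Poisson resetting there is $N_0$ such that $\Av[J]-J^\star\ge(\log N)^{-2}$ for all $N\ge N_0$ and all $\eps\in(0,1]$.
\end{proposition}

\begin{proof}
Put $\delta:=(\log N)^{-2}$ and $t_N:=r^{-1}\log(8N)$, and suppose that $\Av[J]-J^\star<\delta$. Move the time origin to an independent uniform point of a sufficiently long interval $[0,t]$. Then $\E J(s)-J^\star\le\delta$ for $0\le s\le t_N$, and $\E|\rho(s)-\rho^\star|\le\sqrt{2L\delta}$ by \eqref{eq:gap}. The subsequent resets are still Poisson. Constants in this proof do not depend on $\eps$.

We first show that $\eps\le C\delta$. Let $\psi(\theta):=\lambda|\theta|^2/2-p_{\rho^\star}(\theta)\ge0$. Apply \eqref{eq:pi} to an open set on which $g_{\rho^\star}$ has constant sign. This shows that $\psi(\xi)\ge\lambda/2$ with positive probability. Fix a small $t_0>0$. For large $N$, with probability at least $3/4$, at least $cN$ neurons were last reset in $(0,t_0]$ with such a $\xi$. Also, with probability at least $3/4$, $\int_0^{t_0}|\rho|\le Ct_0$. Along the flow $|\dot\psi|\le C|\rho|m$, so on both events each of these neurons has $\psi\ge\lambda\eps/(4N)$ at time $t_0$. By \eqref{eq:gap}, $\delta\ge c\eps$.

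Next, each of the following events has probability at least $7/8$: every neuron is reset during $(0,t_N]$, and
\[
\frac1N\sum_ie^{rA_i(t_N)}\mathbf 1\{A_i(t_N)<t_N\}\le8rt_N,\qquad
\int_0^{t_N}|\rho-\rho^\star|\le8t_N\sqrt{2L\delta},\qquad J(t_N)\le J^\star+8\delta .
\]
All four therefore hold together with positive probability. For large $N$ the last one gives $R(f)\le(R_0+J^\star)/2$, and hence $M(t_N)\ge c$. On the other hand, $\frac d{dt}\log m_i\le r+2\|X\||\rho-\rho^\star|$. The first three events then give
\[
M(t_N)\le8\eps rt_N\,e^{Ct_N\sqrt\delta}\le C/\log N ,
\]
a contradiction for large $N$.
\end{proof}

\section{Conclusion and discussion}

The correspondence between resetting and ridge extends to a nonconvex model in which features are learned. Its mechanism differs from the linear one. The optimality conditions of the ridge problem say that no neuron can gain mass faster than rate $2\lambda$, and that the neurons in use gain it at exactly that rate. A population renewed at rate $r=2\lambda$ enforces the same conditions, since faster growth would make its mass diverge and slower growth leaves little mass behind. Only old neurons carry appreciable mass, which is why the tail of the reset law sets the penalty.

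The theorem identifies the limit of the dynamics, but it does not give an efficient algorithm. Its constants can be very large, and the best joint rate in $N$ and $\eps$ remains open. The analysis also assumes continuous time, a scalar output and clocks that ignore the weights. Deeper networks, long-run behaviour on non-regular data, and the utility-based rules of~\cite{sokar,dohare} are not covered.

\appendix
\section*{Appendix}

\section{The Ridge Problem and Its Critical Points}
\label{app:ridge}

\subsection{Optimality conditions}

A network defines the measure $\nu=\sum_im_i\delta_{\theta_i/|\theta_i|}$ on the unit sphere, with $f=\int\Phi\,d\nu$ and $M=\int d\nu$. These formulas extend $J$ to all finite nonnegative measures. The extension is weakly continuous and has compact sublevel sets, so it has a minimizer $\nu^\star$. Adding a small atom to $\nu^\star$, and rescaling $\nu^\star$, give
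\begin{equation}
p_{\rho^\star}\le\lambda/2\ \text{ on the sphere},\qquad\int(\lambda/2-p_{\rho^\star})\,d\nu^\star=0 .
\label{eq:kkt}
\end{equation}
For any two measures, the definition of $B$ gives
\begin{equation}
J(\nu')-J(\nu)=B(f',f)+\int(\lambda/2-p_\rho)\,d(\nu'-\nu).
\label{eq:identity}
\end{equation}
Hence the conditions \eqref{eq:kkt} are also sufficient for optimality. Smooth convex functions satisfy $B(f',f)\ge|\rho'-\rho|^2/(2L)$, so
\begin{equation}
J-J^\star=B(f,f^\star)+\int(\lambda/2-p_{\rho^\star})\,d\nu\ \ge\ \frac{|\rho-\rho^\star|^2}{2L}.
\label{eq:gap}
\end{equation}
In particular $\rho^\star$ is unique. The inequality in \eqref{eq:kkt} is equivalent to $|g_{\rho^\star}(w)|\le\lambda|w|$ for all $w$. The set $Z$ consists of the vectors $(v,\pm1)/\sqrt2$ with $|v|=1$ and $g_{\rho^\star}(v)=\pm\lambda$.

For a sign pattern $\chi\in\{-,0,+\}^n$, let $\Pi_\chi$ be the orthogonal projection onto $\{w:x_k\cdot w=0\text{ whenever }\chi_k=0\}$. Put $X_\chi:=\diag(\mathbf 1\{\chi_k=+\})X\Pi_\chi$. If $Xw$ has pattern $\chi$ and $\sigma$ is admissible at $w$, then
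\begin{equation}
(Xw)_+=X_\chi w,\qquad\Pi_\chi X^\top\diag(\sigma)\rho=X_\chi^\top\rho .
\label{eq:pattern}
\end{equation}
Suppose $(v,\pm1)/\sqrt2\in Z$ and $Xv$ has pattern $\chi$. Then $v$ is a local extremum of $\ip{X_\chi^\top\rho^\star}{\cdot}$ on the unit sphere of the range of $\Pi_\chi$, so $X_\chi^\top\rho^\star=\pm\lambda v$. Therefore $Z$ is finite. Every minimizing measure is supported on $Z$, and so is a finite network.

\subsection{Proof of Proposition~\ref{prop:generic}}

Almost surely, any $d$ or fewer inputs are linearly independent. Let $(w,a)\in Z$ and $x_k\cdot w=0$. We take $a>0$, the other sign being symmetric. The inputs orthogonal to $w$ are linearly independent. We can thus choose $z$ with $x_k\cdot z=1$ that is orthogonal to the others among them. The function $\lambda|\cdot|-g_{\rho^\star}$ is nonnegative and vanishes at $w$. Its values at $w+tz$ and $w-tz$ sum to $-\rho_k^\star|t|+O(t^2)$. Hence $\rho^\star_k\le0$.

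Suppose $\rho^\star_k=0$. Then $\nu^\star$ satisfies \eqref{eq:kkt} for the problem with sample $k$ deleted, and $Z$ equals the corresponding set $Z^{(-k)}$ of that problem. But $Z^{(-k)}$ is finite and independent of $x_k$. Almost surely none of its elements satisfies $x_k\cdot w=0$. \qed

\subsection{Proof of Lemma~\ref{lem:crit}}

The finiteness statement is a version of the correspondence between stationary points and subsampled convex programs in~\cite{wang}. We prove the form needed here.

The pairs $(u,\sigma)$ with $|u|=1$ and $\sigma$ admissible form a compact set. A network with chosen subgradients defines a measure $\nu$ on this set. The quantities $J$, $\rho$ and $D=\int|G(u,\sigma)^\top\rho-\lambda u|^2d\nu$ are weakly continuous in $\nu$. Let $\Crit$ consist of $(J^\star,\rho^\star)$ and the values of $(J,\rho)$ on all measures with $D=0$. Part (a) follows from weak compactness of the measures of mass at most $M'$.

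If $D=0$, then $G^\top\rho=\lambda u$ on the support of $\nu$. Multiplying by $u$ gives $p_\rho(u)=\lambda/2$, so $\ip\rho f=\lambda M/2$. If also $|g_\rho|\le\lambda$ on the unit sphere, then \eqref{eq:kkt} holds and $J=J^\star$. This proves (b).

It remains to prove finiteness. Let $u=(w,a)$ lie in the support and have pattern $\chi$. By \eqref{eq:pattern}, $\lambda w=aX_\chi^\top\rho$ and $\lambda a=\ip{X_\chi^\top\rho}w$. Thus $a\ne0$ and $|X_\chi^\top\rho|=\lambda$, and
\[
f=\sum_{\chi\in\mathcal T}t_\chi X_\chi X_\chi^\top\rho,\qquad t_\chi\ge0,\qquad\mathcal T:=\{\chi:|X_\chi^\top\rho|=\lambda\}.
\]
Suppose two such measures have the same set $\mathcal T$. By the Cauchy--Schwarz inequality, $\ip{\rho-\rho'}f\ge0$ and $\ip{\rho'-\rho}{f'}\ge0$. Smoothness and convexity give $\ip{\rho-\rho'}{f-f'}\le-|\rho-\rho'|^2/L$, so $\rho=\rho'$. Only finitely many residuals therefore occur. Each determines $J$, because $J=R(f)+\ip\rho f=\min_z\{R(z)+\ip\rho z\}$. \qed

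\section{One Neuron Driven by a Prescribed Residual}
\label{app:neuron}

Equation \eqref{eq:flow} is invariant under $(a,\rho)\mapsto(-a,-\rho)$, so we treat only positive output weights. For $w\ne0$, put
\[
v:=w/|w|,\qquad b:=a/|w|,\qquad F_\rho:=X^\top\diag(\sigma)\rho-g_\rho(v)v .
\]
The vector $F_\rho$ is orthogonal to $v$, is linear in $\rho$, and has norm at most $\|X\||\rho|$. Direct differentiation gives
\begin{equation}
\dot v=bF_\rho,\qquad\dot b=g_\rho(v)(1-b^2),\qquad\frac d{dt}(|w|+a)=g_\rho(v)(|w|+a).
\label{eq:polar}
\end{equation}
When $a\ge0$ we have $m\le(|w|+a)^2\le2m$. If $a\ge0$ initially, then $a$ and $|w|$ are nondecreasing as long as $g_\rho(v)>0$.

\subsection{Proof of Lemma~\ref{lem:escape}}

We may assume $\max g_{\bar\rho}>\lambda$ on the unit sphere. If $F_{\bar\rho}=0$, then \eqref{eq:pattern} gives $|g_{\bar\rho}(v)|=|X_\chi^\top\bar\rho|$, which takes finitely many values. Choose an interval $[l_0,l_1]\subset(\lambda,\max g_{\bar\rho})$ of positive length that avoids these values. By compactness, $|F_{\bar\rho}|$ is bounded away from zero when $g_{\bar\rho}(v)\in[l_0,l_1]$. For small $\bar\eta$ and $b\ge0$ we then have, in this band,
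\[
\frac d{dt}g_{\bar\rho}(v)=b\,F_{\bar\rho}\cdot F_\rho\ge0 .
\]
Take $\bar\eta$ so small that also $\kappa:=2(l_0-\|X\|\bar\eta-\lambda)>0$. Let $\cC:=\{w\ne0,\ g_{\bar\rho}(v)>l_1,\ 0\le b\le1\}$, which has positive probability by \eqref{eq:pi}. A trajectory starting in $\cC$ keeps $b\ge0$ as long as $g_{\bar\rho}(v)\ge l_0$, so it cannot cross the band. Hence $g_\rho(v)\ge\lambda+\kappa/2$ throughout. The last equation in \eqref{eq:polar} gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:trap}}

Take $s=0$ and let $u=(v_0,1)/\sqrt2\in Z$. Choose a small cap $O=\{v:v\cdot v_0\ge1-2\omega\}$, with $0<\omega<1/4$, on which $g_{\rho^\star}\ge3\lambda/4$. We also require that $x_k\cdot v$ keep a strict constant sign on $O$ whenever $x_k\cdot v_0\ne0$. By regularity, for small $\eta^\star$ we have $\rho_k<0$ for all the remaining $k$. We also have $g_\rho\ge\lambda/2$ on $O$. Since $\sigma_kz\le z_+$ for all real $z$, a term-by-term comparison gives
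\begin{equation}
\ip{X^\top\diag(\sigma)\rho}{\tilde v}\ge g_\rho(\tilde v),\qquad\text{that is,}\qquad F_\rho\cdot\tilde v\ge g_\rho(\tilde v)-g_\rho(v)\,v\cdot\tilde v,
\label{eq:concave}
\end{equation}
for $v,\tilde v\in O$ and $\sigma$ admissible at $v$. Define
\[
\cC_u:=\{w\ne0,\ v\cdot v_0\ge1-\omega,\ 0\le b\le2\}.
\]
This cone has positive probability by \eqref{eq:pi}, and it contains a neighbourhood of $u$.

(a) By compactness, $4p_{\rho^\star}\le r-2\kappa$ on the unit vectors outside these cones, for some $\kappa>0$. Decrease $\eta^\star$ and use \eqref{eq:growth}.

(b) Suppose $1-2\omega\le v\cdot v_0\le1-\omega$. For small $\eta^\star$, \eqref{eq:concave} gives
\[
F_\rho\cdot v_0\ge\lambda-\|X\|\eta^\star-(\lambda+\|X\|\eta^\star)(1-\omega)\ge0 .
\]
While $v\in O$, the equation for $b$ preserves $[0,2]$. Hence $\cC_u$ is invariant. The same equation gives $|1-b(t)|\le e^{-\lambda t/2}$.

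(c) For two trajectories in $\cC_u$, let $z:=|v-\tilde v|$. By \eqref{eq:concave},
\[
F_\rho\cdot\tilde v+\tilde F_\rho\cdot v\ge\bigl(g_\rho(v)+g_\rho(\tilde v)\bigr)(1-v\cdot\tilde v)\ge\lambda z^2/2 .
\]
Each term on the left is $O(z)$ by orthogonality. Therefore
\[
z\dot z=-bF_\rho\cdot\tilde v-\tilde b\tilde F_\rho\cdot v\le-\lambda z^2/2+Ce^{-\lambda t/2}z .
\]
So $\int_0^tz\le C$ uniformly in $t$. Since $g_\rho$ is Lipschitz, the last equation in \eqref{eq:polar} proves (c).

(d) By \eqref{eq:concave}, $\frac d{dt}(w\cdot v_0)\ge a\,g_\rho(v_0)\ge b\,g_\rho(v_0)\,w\cdot v_0$. Thus $\log(w\cdot v_0)$ increases by at least $\int_0^tg_\rho(v_0)-C$. On $\cC_u$ the mass is comparable to $(w\cdot v_0)^2$, and $2g_\rho(v_0)=4p_\rho(u)$. \qed

\section{Proof of Proposition~\ref{prop:descent}}
\label{app:descent}

Constants in this appendix do not depend on $\eps$ or $T$.

\paragraph{Cohorts.}
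Consider the cones given by Lemma~\ref{lem:escape} for the suboptimal elements of $\Crit$, together with the $\cC_u$ if the data are regular. This is a finite family. A neuron belongs to the $(k,l)$-cohort of $\cC$ if it is reset in the $k$th window, lands in $\cC$ at its first such reset, and then survives until $l\Delta$. This has probability at least $\frac78\pi(\cC)e^{-r(l-k+1)\Delta}$, independently for different neurons. By Chebyshev's inequality and a union bound, all cohorts with $l\Delta\le T$ have at least $cNe^{-r(l-k)\Delta}$ members, except with probability $Ce^{CT}/N$. This gives (b).

\paragraph{Removing the jumps.}
Stop the process when $M$ first reaches or exceeds $\bar M$. Up to and including that time $M\le\bar M+1$, so the rates in \eqref{eq:growth} are bounded by a constant $\Lambda$. Consequently
\[
Q(t)\le e^{2\Lambda T}\bigl(Q(0)+1/N\bigr),\qquad Y(t)\le(\sqrt\eps+\eps)e^{\Lambda s_1},
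\]
and $Y(t)\le\eps e^{\Lambda s_1}$ for $t>s_1$. The compensated jumps of $(f,M)$ form a martingale whose predictable quadratic variation grows at rate at most $C(Q+1/N)$. By Doob's inequality, it stays below any fixed $\zeta>0$ except with probability $C_\zeta e^{CT}(Q(0)+1/N)$. Let $\cE$ be the event that this bound and the cohort bounds hold.

Let $(\hat f,\hat M)$ be $(f,M)$ minus this martingale. It is absolutely continuous, with derivative \eqref{eq:drift}. Put $\hat J:=R(\hat f)+\lambda\hat M/2$ and $\hat\rho:=-\nabla R(\hat f)$. We have $|\sum_iG_iq_i|\le\|X\|\sqrt{MD}$ and
\[
E\le\eps+rY+(\bar M+1)\sup_{s>s_1}(r-h(s)).
\]
Given any tolerance $\iota>0$, choose $\zeta$ small, then $s_1$ large, and then $\eps_0$ small. By \eqref{eq:drift} and \eqref{eq:dissipation}, on $\cE$ and up to the stopping time,
\begin{equation}
|\hat J-J|\le\iota,\qquad|\hat\rho-\rho|\le\iota,\qquad\frac{d\hat J}{dt}\le-D+\iota,\qquad\Bigl|\frac{d\hat\rho}{dt}\Bigr|\le C_2\sqrt D+\iota,
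\label{eq:smooth}
\end{equation}
where $C_2$ does not depend on $\iota$.

\paragraph{Choice of tolerances.}
Choose $\eta$ so that $5\eta$ is smaller than the distance between any two distinct values, or any two distinct residuals, occurring in $\Crit$. We also require $2\eta\le\bar\eta$ for each of the tolerances from Lemma~\ref{lem:escape}. Apply Lemma~\ref{lem:crit} with $M'=\bar M+1$, and choose $\eta'\le\eta$ with
\[
6\eta'\le\delta,\qquad5\eta'\le D_\eta,\qquad C_2\sqrt{5\eta'}\le\eta/2 .
\]
Take $\iota:=\min\{\eta'/6,D_{\eta'}/2\}$. To each critical value $j$ attach the band $[j-2\eta',j+2\eta']$. These bands are disjoint.

\paragraph{Descent between bands.}
When $\hat J$ is outside all bands, Lemma~\ref{lem:crit} gives $D>D_{\eta'}$, so $d\hat J/dt\le-D_{\eta'}/2$. Thus $\hat J$ can leave a band only downward, and it visits each band during a single time interval. The total time spent outside the bands is bounded by a constant. Moreover $J(t)\le J(0)+4\eta'+2\iota\le J(0)+\delta<J_1+1$. This gives $M<\bar M$, so the process is not stopped by time $T$.

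\paragraph{Leaving a suboptimal band.}
Consider a visit of length at least one to the band of some $j>J^\star$. On each unit subinterval, \eqref{eq:smooth} gives $\int D\le5\eta'$. Hence $\rho$ oscillates by at most $C_2\sqrt{5\eta'}+3\iota\le\eta$ on that subinterval. At some time in it $D\le D_\eta$, so $(J,\rho)$ is then within $\eta$ of some $(j',\bar\rho)\in\Crit$. The choice of $\eta$ forces $j'=j$, and it forces overlapping subintervals to have the same $\bar\rho$. Therefore $|\rho-\bar\rho|\le2\eta$ throughout the visit.

Suppose the visit contains $[(k-1)\Delta,l\Delta]$. Apply Lemma~\ref{lem:escape} to the $(k,l)$-cohort of the cone associated with $\bar\rho$. This gives
\[
\bar M\ge M(l\Delta)\ge cNe^{-r(l-k)\Delta}\cdot\frac\eps{2N}e^{(r+\kappa)(l-k)\Delta}=\frac{c\eps}2e^{\kappa(l-k)\Delta}.
\]
The visit thus lasts at most $C\log(1/\eps)$.

There are finitely many bands, and $\hat J\ge J^\star-\iota$. Hence $\hat J$ reaches the lowest band by time $T_0=C\log(1/\eps)$ and remains in it. There $J\le J^\star+3\eta'\le J^\star+\delta$. Finally, for small $\eps_0$ we have $T_0>s_1$, and so $Y(T)\le\eps e^{\Lambda s_1}\le\sqrt\eps$. \qed

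\section{Proof of Lemma~\ref{lem:mass}}
\label{app:mass}

Along the flow, convexity gives $\dot M=4\ip\rho f\le4(R_0-R(f))$. If $W(t)$ is the total mass removed by resets, then
\begin{equation}
M(t)+W(t)+4\int_0^tR(f)\le M(0)+4R_0t+I(t).
\label{eq:budget}
\end{equation}
Resets occur at total rate at most $Nr$, and each injects mass at most $1/N$. This proves the first two assertions, and it gives $\E e^{xI(t)}\le\exp(rt(e^x-1))$ for $x\ge0$. Put $\Xi:=4R_0\Delta+I(\Delta)$. Choose $\gamma$ with $\E e^{\gamma\Xi}\le9/8$, and set $z_0:=\gamma^{-1}\log2$.

By Markov's inequality, each of the following events has probability at least $3/4$: $I(\Delta)\le4r\Delta$, and the neurons reset during $(0,\Delta]$ carry at least half of the initial mass. Suppose both hold and $M(\Delta)\ge M(0)-z_0$. Then \eqref{eq:budget} bounds $W(\Delta)$ and $\int_0^\Delta R(f)$ by a constant. Since $|\rho|^2\le2LR(f)$, \eqref{eq:growth} shows that each neuron retains a fixed fraction of its initial mass until its first reset. Thus $W(\Delta)\ge cM(0)$, which bounds $M(0)$ by a constant $M_3$.

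For $M(0)>M_3$ we therefore have $M(\Delta)\le M(0)-z_0$ with probability at least $1/2$. On that event $e^{\gamma(M(\Delta)-M(0))}\le\frac12\le e^{\gamma\Xi}-\frac12$, and otherwise it is at most $e^{\gamma\Xi}$. Hence, for every initial state,
\[
\E e^{\gamma M(\Delta)}\le\tfrac78e^{\gamma M(0)}+\tfrac98e^{\gamma M_3}.
\]
Iterating proves the bound at multiples of $\Delta$. Intermediate times cost a further factor of at most $9/8$. \qed

\end{document}
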